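# Collapse and a $k^{-1/2}$ Lower Bound for Recursive Learning of Cross-Correlation Features

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper establishes two limits on the recursive nonquadratic criterion (NQC) algorithm of Feng, Zhang, and Bao. We consider real i.i.d. data whose cross-products have finite variance and whose law has a density component bounded below near the origin. The rank may be any number smaller than both dimensions. First, without forgetting, the algorithm is not globally convergent. For every cross-correlation matrix with a singular value gap, every learning rate, and every initial gain $\varepsilon I$, we construct a bounded stream on which the weights decay to zero and their spans fail to converge to the principal singular subspace. The probability of this event tends to one as the standard initial weights shrink. Second, on every stream in our class with such a gap, the subspace error after $k$ samples is nearly maximal with probability at least $ck^{-1/2}$. This holds for all large $k$ and all forgetting factors in $[1-1/k,1]$, from any full-rank warm start and, for learning rates below one, from the standard initialization.

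**Index Terms**—Cross-correlation neural network, global convergence, lower bound, nonquadratic criterion (NQC), principal singular subspace, projection approximation.

## I. INTRODUCTION

The features shared by two data streams are described by the principal singular subspace (PSS) of their cross-correlation matrix. Diamantaras and Kung [2] extracted such features by a cross-coupled Hebbian rule. To remove the dependence of the learning rate on the data, Feng, Zhang, and Bao [1] introduced the NQC, together with a batch and a recursive algorithm. The latter relies on the projection approximation, as do the PAST [3], NIC [4], and IV-PAST [5] trackers. The convergence analysis of [1] concerns a gradient ordinary differential equation (ODE), from which the behavior of both algorithms is inferred.

It is natural to try to upgrade that analysis to almost sure convergence of the recursive algorithm, with the usual mean-square error $O(1/k)$. Related algorithms have received closer study. Examples are PAST [6], stochastic gradient partial least squares [7], and the deterministic discrete-time Hebbian rule [8]. None of these has the distinctive feature of the recursive NQC algorithm, whose gain is the inverse of a sum of *indefinite* terms.

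We show that neither upgrade is possible.

1. The algorithm can collapse permanently (Theorem 3.1). Fluctuations in the sign of the data drive the weights to zero. The gain then stops decreasing, so these fluctuations are never averaged out.
2. On every stream in a broad class, the algorithm is still wrong at time $k$ with probability at least $ck^{-1/2}$ (Theorem 4.1). The inverse gain comes within $\delta$ of singularity with probability of order $\delta$. The weights jump to size $1/\delta$, the next sample reduces the gain to $\delta^2$ in one direction, and that direction is frozen for about $\delta^{-2}$ samples.

The closest precedents for the first result are [9] and [10], where multiplicative noise makes saddles attractive for stochastic gradient descent with a fixed step. We borrow their use of a contracting linearization. Here, however, the effective step is generated by the algorithm and is supposed to tend to zero. The closest precedent for the second result is the nonexistence of moments of instrumental variable estimators [11], also caused by a small denominator. That effect concerns the size of a single estimate. Our bound concerns a bounded error and arises because the large estimate is fed back into the gain. To our knowledge, neither result was known for the NQC algorithm. The proofs also use the control-model approach to Markov chains [12] and the perturbed-state method of stochastic approximation [13].

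## II. PRELIMINARIES

### A. Notations and Definitions

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the Frobenius product and norm, $e_i$ for coordinate vectors, and $\Pi_U$ for the orthogonal projector onto the column space of $U$. Positive constants $K$ and $c$ may change from line to line.

The samples are $x_k\in\mathbb R^M$ and $y_k\in\mathbb R^N$, where $M\ge N>r\ge1$. Their cross-correlation matrix has the singular value decomposition (SVD)
$$C=\mathbb E\,xy^T=\sum_{i=1}^N\sigma_ip_iq_i^T,\qquad \sigma_1\ge\dots\ge\sigma_N .$$
We always assume $\sigma_r>\sigma_{r+1}$. Put $L=[p_1,\dots,p_r]$, $R=[q_1,\dots,q_r]$, $p=p_{r+1}$, and $q=q_{r+1}$. The error of the weights $U_k\in\mathbb R^{M\times r}$ and $V_k\in\mathbb R^{N\times r}$ is
$$d_k=\max\{\|\Pi_{U_k}-\Pi_L\|,\ \|\Pi_{V_k}-\Pi_R\|\}\in[0,1].\tag{1}$$
It is unaffected by orthonormalizing the output. Note that $\|p^TU_k\|\le d_k\|U_k\|$ and $\|q^TV_k\|\le d_k\|V_k\|$.

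**Definition 2.1:** An i.i.d. stream is *regular* if $\mathbb E\|x\|^2\|y\|^2<\infty$ and, for some $\tau>0$, the law of $(x,y)$ dominates a positive multiple of Lebesgue measure on $\mathcal B=\{\|x\|<\tau,\ \|y\|<\tau\}$.

Every nondegenerate Gaussian stream is regular, as are many bounded streams.

### B. The Recursive NQC Algorithm

Let $\eta\in(0,1]$ be the learning rate, $\beta=1-\eta$, and $\alpha\in(0,1]$ the forgetting factor. With $g=U_{k-1}^Tx_k$ and $h=V_{k-1}^Ty_k$, the algorithm of [1, Sec. IV-B] is
$$P_k=\alpha^{-1}\Big[P_{k-1}-\frac{P_{k-1}gh^TP_{k-1}}{\alpha+h^TP_{k-1}g}\Big],\tag{2a}$$
$$\hat U_k=\hat U_{k-1}+(x_k-\hat U_{k-1}g)h^TP_k,\qquad \hat V_k=\hat V_{k-1}+(y_k-\hat V_{k-1}h)g^TP_k^T,\tag{2b}$$
$$U_k=\beta U_{k-1}+\eta\hat U_k,\qquad V_k=\beta V_{k-1}+\eta\hat V_k.\tag{2c}$$
No division by zero occurs on any event constructed below. Our bounds therefore do not depend on how that case is handled.

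**Definition 2.2:** An initial state is *admissible* if $P_0$ is invertible and one of the following holds.

- *Cold start:* $\hat U_0=0$, $\hat V_0=0$, the matrices $U_0,V_0$ have rank $r$, and $\eta<1$.
- *Warm start:* $\hat U_0,\hat V_0$ have rank $r$.

The standard initialization of [1] is the cold start with $P_0=\varepsilon I$ and small $U_0,V_0$. The exact solution is a warm start.

**Fact 2.1:** Define $S_k=\alpha^{-k}P_k^{-1}$, $X_k=\hat U_kS_k$, $Y_k=\hat V_kS_k^T$, and the *input* $E_k=\alpha^{-k}x_ky_k^T$. By the matrix inversion lemma, (2) is equivalent to
$$X_k=X_{k-1}+E_kV_{k-1},\quad Y_k=Y_{k-1}+E_k^TU_{k-1},\quad S_k=S_{k-1}+U_{k-1}^TE_kV_{k-1},\tag{3a}$$
$$U_k=\beta U_{k-1}+\eta X_kS_k^{-1},\qquad V_k=\beta V_{k-1}+\eta Y_kS_k^{-T}.\tag{3b}$$

We call $(U,V,X,Y,S)$ the *state*. A *change of frame* replaces it by $(UO_1,VO_2,XO_2,YO_1,O_1^TSO_2)$, where $O_1,O_2$ are orthogonal. This preserves (1) and (3).

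**Definition 2.3:** A *rest state* has the form $[U,V,S]:=(U,V,US,VS^T,S)$ with $S$ invertible. A state is *accessible* from another if each of its neighborhoods can be reached by finitely many inputs $xy^T$ with $(x,y)\in\mathcal B$, keeping $S$ invertible.

Accessibility is transitive, by continuity. Zero inputs fix $X,Y,S$ and drive any state toward the rest state $[XS^{-1},YS^{-T},S]$.

**Fact 2.2:** Let the stream be regular, and let $\mathcal O$ be a neighborhood of an accessible rest state. There is $k_1$ such that, for $k\ge k_1$ and $\alpha^{-k}\le\omega$, the state at time $k$ lies in $\mathcal O$ with probability at least $c(k,\omega)>0$.

*Proof:* Shrink $\mathcal O$ to a product of open balls of equal radius in the coordinates $(U,V,\hat U,\hat V,S)$. Zero inputs preserve this set. Hence, for all large $k$, the sequences in $\mathcal B^k$ that lead into it form a nonempty open set. On $\mathcal B$, the law of $(\alpha^{-j}x_j,y_j)$ dominates $c\,\omega^{-M}$ times Lebesgue measure for $j\le k$. ∎

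**Lemma 2.1:** From any admissible initial state:

1. there are orthogonal $O_1,O_2$ such that $[LO_1,RO_2,S]$ is accessible for every invertible $S$;
2. $[0,0,sI]$ is accessible for every $s>0$.

*Proof:* See Appendix A.

## III. FAILURE OF GLOBAL CONVERGENCE

In this section $\alpha=1$. We say that the algorithm *collapses* if $U_k$ and $V_k$ tend to zero exponentially, $P_k$ tends to an invertible matrix, and $\limsup_k d_k>0$.

Put $z=(X,Y,U,V)$. Once $S_k$ is given, (3) is linear in $z$, say $z_k=T(E_k,S_k)z_{k-1}$. For $s>0$ we use the norm
$$\|z\|_s=\max\{\|Z\|_F/s,\ \|W\|_F\},\qquad Z=\begin{bmatrix}X\\Y\end{bmatrix},\quad W=\begin{bmatrix}U\\V\end{bmatrix},$$
and the induced operator norm.

**Lemma 3.1:** Suppose that a regular stream satisfies
$$\mathbb E\,\|T(E_\ell,sI)\cdots T(E_1,sI)\|_s^{\gamma}<1\tag{4}$$
for some $s>0$, $\ell\ge1$, and $\gamma\in(0,1]$. Then there are $\epsilon,K>0$ such that, whenever $\|S_0-sI\|\le\epsilon$, collapse has probability at least $1-K\|z_0\|_s^\gamma$.

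*Proof:* See Appendix B.

**Theorem 3.1:** Fix $C$ and $\eta$. Let $\mathcal I\subset(0,\infty)$ be a single point or, if $M=N$, any compact interval. There are a bounded regular stream with cross-correlation matrix $C$ and constants $K,\gamma>0$ with the following properties.

1. If $P_0=\varepsilon I$ with $\varepsilon\in\mathcal I$, and $\hat U_0=0$, $\hat V_0=0$, then collapse has probability at least $1-K(\|U_0\|+\|V_0\|)^\gamma$.
2. From every admissible initial state, collapse has positive probability.

*Proof:* See Appendix C.

**Remark 3.1:** The initial weights may satisfy $U_0^TCV_0>0$, which is the convergence condition of [1, Th. 5.1]. That theorem about the ODE therefore does not extend to the recursion, whatever the learning rate.

**Remark 3.2:** By dominated convergence, (4) survives the addition of sufficiently weak independent Gaussian noise to the samples. Thus collapse also occurs on streams with a smooth positive density.

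## IV. LOWER BOUND ON THE CONVERGENCE SPEED

The streams of Section III are specially constructed. The next result applies to all regular streams.

**Theorem 4.1:** Fix a regular stream, a learning rate, an admissible initial state, and $d_*\in(0,1)$. There are $c>0$ and $k_0\ge2$ such that, for all $k\ge k_0$ and all $\alpha\in[1-1/k,1]$,
$$\Pr\{d_j>d_*\ \text{ for all } k_0\le j\le k\}\ \ge\ c\,k^{-1/2}.\tag{5}$$

The proof uses a rescaling. For $B\ge1$, let $D=\operatorname{diag}(I_{r-1},B)$, and define the *$B$-scaled state* as
$$(UD^{-1},\ VD^{-1},\ XD^{-1},\ YD^{-1},\ D^{-1}SD^{-1}).$$
The scaled variables still satisfy (3a), while (3b) becomes
$$U_k=\beta U_{k-1}+\eta X_kS_k^{-1}D^{-2},\qquad V_k=\beta V_{k-1}+\eta Y_kS_k^{-T}D^{-2}.\tag{6}$$
This recursion extends continuously to $B^{-2}=0$.

Let $L',R'$ consist of the first $r-1$ columns of $L,R$. Put $\Sigma'=\operatorname{diag}(\sigma_1,\dots,\sigma_{r-1})$ and $\nu=\tau^2/4$. For an integer $n\ge1$, define
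$$\zeta_n=\big([L',0],\ [R',0],\ [nL'\Sigma',\nu p],\ [nR'\Sigma',\nu q],\ \operatorname{diag}(n\Sigma',\nu)\big).\tag{7}$$
Primed blocks are empty when $r=1$. Finally, let $\mathcal K$ be the open convex cone $\{w:p^Tw>d_*\|w\|\}$. If the span of $U_j$ meets $\mathcal K$, then $d_j>d_*$.

Both lemmas below assume the hypotheses of Theorem 4.1.

**Lemma 4.1 (Burst):** For every $n$ and every neighborhood $\mathcal O$ of $\zeta_n$, there are $k_0\ge2$, $B_0\ge1$, and $c>0$ with the following property. If $B_1\ge B_0$ and $\alpha^{-k_0}\le4$, then with probability at least $c/B_1$ there are a frame and a number $B\ge B_1$, determined by the first $k_0$ samples, such that the $B$-scaled state at time $k_0$ lies in $\mathcal O$ and $U_{k_0}e_r\in\mathcal K$.

*Proof:* See Appendix D.

**Lemma 4.2 (Freezing):** There are $n$, $\kappa>0$, and a neighborhood $\mathcal O$ of $\zeta_n$ with the following property. Let $B\ge1$, $J\le\kappa B^2$, and $\omega_1,\dots,\omega_J\in[1,4]$ be deterministic. Run (3a) and (6) from any point of $\mathcal O$ with inputs $E_j=\omega_jx_jy_j^T$. With probability at least $1/2$, $S_j$ is invertible and $X_jS_j^{-1}e_r\in\mathcal K$ for all $1\le j\le J$.

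*Proof:* See Appendix E.

*Proof of Theorem 4.1:* Take $n,\kappa,\mathcal O$ from Lemma 4.2 and then $k_0,B_0$ from Lemma 4.1. For $j\le k$ we have $1\le\alpha^{-j}\le(1-1/k)^{-k}\le4$. Apply Lemma 4.1 with $B_1=\max\{B_0,\sqrt{k/\kappa}\}$. Conditionally on the first $k_0$ samples, apply Lemma 4.2 with $J=k-k_0$. Both events occur with probability at least $c/(2B_1)$. On them, (6) and the convexity of $\mathcal K$ give $U_je_r\in\mathcal K$ for $k_0\le j\le k$. ∎

The following corollary is immediate from (5).

**Corollary 4.1:** Under the same hypotheses, let $\alpha=1$ and $k\ge k_0$.

1. $\mathbb E\,d_k^2\ge c\,d_*^2k^{-1/2}$.
2. $\Pr\{d_k>d_*\}\le\delta$ requires $k\ge c^2/\delta^2$.
3. The first time $j\ge k_0$ with $d_j\le d_*$ has infinite mean.

One consequence of the burst persists under any amount of forgetting.

**Corollary 4.2:** For a regular stream, an admissible initial state, and any $\alpha\in(0,1]$, we have $\mathbb E\|U_k\|=\infty$ for all large $k$. In particular, the performance measure $\|U_k^TU_k-I\|_F^2$ of [1] has infinite mean.

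*Proof:* See Appendix D.

**Remark 4.1:** These losses are caused by the algorithm. By Wedin's theorem [14], the subspaces of the sample cross-correlation matrix $\hat C_k$ have error at most $K\|\hat C_k-C\|$. Their mean-square error is therefore $O(1/k)$. For bounded data, their failure probability is exponentially small by Hoeffding's inequality. In contrast, no singular value gap or signal-to-noise ratio improves the exponent in (5).

**Remark 4.2:** In PAST and NIC, the increments of $S_k$ are positive semidefinite. A positive definite $S_0$ then keeps $S_k$ away from singularity, and the burst of Lemma 4.1 cannot occur.

## V. CONCLUSION

The global convergence of the NQC flow does not carry over to the recursive algorithm. Without forgetting, the algorithm can fail permanently on bounded i.i.d. data, and its mean-square subspace error is at least of order $k^{-1/2}$ on every regular stream.

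The constant in (5) is not explicit and may be very small. We have not shown that the exponent $1/2$ is attained on some stream. For fixed $\alpha<1$, our only statement for arbitrarily large $k$ is Corollary 4.2. The batch algorithm is not affected by these results.

## APPENDIX A: PROOF OF LEMMA 2.1

A *move* is one input followed by zero inputs. Any input of rank one and norm below $\tau^2$ is allowed. Substitution in (3a) gives three moves from a rest state $[U,V,S]$.

**(a)** Let $V$ have rank $r$, and let $x$ be a unit vector with $U^Tx=0$. For a small $w\in\mathbb R^r$, take the shortest $y$ with $V^Ty=S^Tw$. The input $xy^T$ leads to $[U+xw^T,V,S]$, and so adds $ww^T$ to $U^TU$. The allowed size of $w$ depends only on $V$ and $S$. Since $M>r$, repetition adds any positive semidefinite matrix to $U^TU$. The same holds with $U$ and $V$ interchanged.

**(b)** Let $S=\operatorname{diag}(s_i)$, and let $U,V$ have orthogonal columns with $\|u_i\|=\|v_i\|=\rho$. If $s_i+t\rho^2\ne0$, the input $t\,u_iv_i^T/\rho^2$, of norm $|t|$, replaces $s_i$ by $s_i+t\rho^2$. It multiplies $u_i$ and $v_i$ by $(s_i+t)/(s_i+t\rho^2)$. For $t=s_i/\rho$ these columns become unit vectors, and for $t=-s_i$ they vanish.

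**(c)** If $U,V$ are orthonormal, the input $Uab^TV^T$ leads to $[U,V,S+ab^T]$, provided this last matrix is invertible. A large rank-one change can be split into small ones, because $\det(S+t\,ab^T)$ is affine in $t$ and its possible zero can be stepped over. Elementary row operations are rank-one changes. Hence $S$ can be made any invertible matrix.

From a warm start, zero inputs lead to a rest state with weights of rank $r$. From a cold start, choose $a_i,b_i$ with $U_0^Ta_i=V_0^Tb_i=e_i$, and apply the inputs $t\,a_ib_i^T$ for $i=1,\dots,r$. Then
$$X_r=t\sum_i\beta^{i-1}a_ie_i^T+O(t^2),\qquad Y_r=t\sum_i\beta^{i-1}b_ie_i^T+O(t^2).$$
For small $t>0$ these have rank $r$, which reduces the cold start to a warm one.

Use (a) to obtain $U^TU=V^TV=\rho^2I$ with $\rho>\|S\|/\tau^2$. In a frame where $S$ is diagonal, use (b) to make $U$ and $V$ orthonormal.

Next let $w$ be a unit vector, and let $x$ be a unit vector orthogonal to the span of $U$. For large $m$, we can use $m$ moves (a) to turn $Uw$ through $m$ angles $\phi/m$ in the plane of $Uw$ and $x$. This leaves $U$ unchanged on $w^\perp$ and stretches $Uw$ by $\cos^{-m}(\phi/m)\to1$. Thus the exact rotation is accessible. Rotations through the principal angles bring the span of $U$ to that of $L$, and likewise for $V$. Move (c) now gives part 1.

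For part 2, take $\rho$ large and set $S=s(1-\rho^2)^{-1}I$ by (c). Obtain $U^TU=V^TV=\rho^2I$ by (a). Then apply (b) with $t=-s_i$ to each column. ∎

## APPENDIX B: PROOF OF LEMMA 3.1

*Decay of the weights.* Take $\epsilon\le s/4$. For $\|S-sI\|\le2\epsilon$ we have $\|T(E,S)\|_s\le K(1+\|E\|)$. Define
$$\Gamma=\sup\big\{\|T(E_\ell,G_\ell)\cdots T(E_1,G_1)\|_s:\ \|G_i-sI\|\le2\epsilon\big\}.$$
By (4) and dominated convergence, $\mathbb E\,\Gamma^\gamma<1$ for small $\epsilon$.

Divide time into blocks of length $\ell$. Let $\Lambda_k$ be the product of the copies of $\Gamma$ for the blocks completed by time $k$ and of the factors $K(1+\|E_i\|)$ for the remaining $i\le k$. Then $\mathbb E\Lambda_k^\gamma\le Ke^{-ck}$. By Markov's inequality and Borel–Cantelli, $\Lambda_k\to0$ exponentially almost surely. Moreover, $\Xi=\sum_k\|E_k\|\Lambda_{k-1}^2$ satisfies
$$\mathbb E\,\Xi^{\gamma/2}\le\sum_k\mathbb E\|E_k\|^{\gamma/2}\,\mathbb E\Lambda_{k-1}^\gamma<\infty .$$
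Hence the event $\mathcal G=\{\|z_0\|_s^2\,\Xi\le\epsilon\}$ has probability at least $1-K\|z_0\|_s^\gamma$.

Since $\|S_k-S_{k-1}\|\le\|E_k\|\|z_{k-1}\|_s^2$, induction on $\mathcal G$ gives $\|S_k-sI\|\le2\epsilon$ and $\|z_k\|_s\le\Lambda_k\|z_0\|_s$ for all $k$. Thus the weights decay exponentially, and $S_k$ has an invertible limit.

*Failure of the spans.* We work on $\mathcal G$, where the singular values of $S_k$ lie in $[s/2,3s/2]$. Put $m_k=\max(\|U_k\|,\|V_k\|)$ and $\hat m_k=\max(\|\hat U_k\|,\|\hat V_k\|)$. If sample $k+1$ lies in $\mathcal B$, then (3a) gives
$$\hat m_k/3-K_0m_k\le\hat m_{k+1}\le3\hat m_k+K_0m_k,\qquad K_0=2\tau^2/s.\tag{B.1}$$

Call $k$ *balanced* if $\hat m_k\le3(K_0+2/\eta)m_k$. Suppose $k$ is not balanced and the next sample lies in $\mathcal B$. Then $\hat m_{k+1}\ge2m_k/\eta$, so
$$m_{k+1}\ge\eta\hat m_{k+1}-m_k\ge\eta\hat m_{k+1}/2,$$
and $k+1$ is balanced. By the conditional Borel–Cantelli lemma, almost surely there are infinitely many balanced times.

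For a small fixed $c>0$, the next sample satisfies
$$(x,y)\in\mathcal B,\quad |p^Tx|,|q^Ty|\ge c,\quad \|U_k^Tx\|\ge c\|U_k\|,\quad\|V_k^Ty\|\ge c\|V_k\|\tag{B.2}$$
with conditional probability bounded below, because it suffices to remove four thin slabs from $\mathcal B$. So (B.2) follows infinitely many balanced times.

At such a time, (2c) and (B.1) give $\beta m_{k-1}\le Km_k$ and $m_{k+1}\le Km_k$. Let $\bar d=\max(d_{k-1},d_k,d_{k+1})$. Using $\eta X_i=(U_i-\beta U_{i-1})S_i$ for $i=k,k+1$, we obtain
$$c^2\|V_k\|\le|p^Tx|\,\|V_k^Ty\|=\|p^T(X_{k+1}-X_k)\|\le K\bar d\,m_k .$$
The same argument with $q$ and $Y$ bounds $c^2\|U_k\|$. Hence either $\bar d\ge c^2/K$, or $m_k=0$ and $d_k=1$. ∎

## APPENDIX C: PROOF OF THEOREM 3.1

Let $\mathcal S=\{1/\varepsilon:\varepsilon\in\mathcal I\}$ and $b=\min\mathcal S$. It suffices to construct a bounded regular stream with cross-correlation $C$ that satisfies (4) for all $s\in\mathcal S$, with a common $\gamma$. Part 1 then follows from Lemma 3.1 and compactness. Part 2 follows from Lemma 2.1, Fact 2.2, and Lemma 3.1.

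*Step 1: An uncorrelated background.* A background sample is $(0,0)$ with probability $1-\lambda$. Otherwise it is *active* and equals
$$(x,y)=\sqrt b\,\big(e_i,\ \pm e_{\min(i,N)}\big),$$
with $i$ uniform on $\{1,\dots,M\}$ and an independent fair sign.

With $A=\begin{bmatrix}0&E\\E^T&0\end{bmatrix}$, the map $T(E,sI)$ is
$$(Z,W)\mapsto\big(Z+AW,\ \beta W+\eta(Z+AW)/s\big).$$
Its norm is at most $1+\|E\|/s$. Also, $T(0,sI)^m$ is within $2\beta^m$ of the map $T_\infty:(Z,W)\mapsto(Z,Z/s)$.

Fix $\mu>0$, put $\ell=\lceil\mu/\lambda\rceil$, and let $\lambda\to0$. The number $m$ of active samples in a block of length $\ell$ tends in law to a Poisson variable of mean $\mu$. The lengths of the $m+1$ silent gaps tend to infinity in probability. The norm of the block product is at most $2^m$, and $\mathbb E\,4^m$ stays bounded. We may therefore replace each gap by $T_\infty$. Uniformly in $s\ge b$, the left side of (4) tends to $\mathbb E\|\Psi_s\|^\gamma$, where
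$$\Psi_s=(I+A_m/s)\cdots(I+A_1/s)$$
is formed from a Poisson number of independent active samples.

*Step 2: Contraction.* Suppose $\mathcal S=\{b\}$, and take $\mu=1$. Two consecutive active samples with the same $i$ and opposite signs contribute $I-A^2/b^2$. This projector deletes left coordinate $i$ and right coordinate $\min(i,N)$. A sequence of $M$ such pairs deletes every coordinate, so $\Pr\{\Psi_b=0\}>0$. As $\gamma\to0$,
$$\mathbb E\|\Psi_b\|^\gamma\to\Pr\{\Psi_b\ne0\}<1 .$$

Suppose instead that $M=N$. All factors are diagonal in the orthonormal basis $(e_i,\pm e_i)/\sqrt2$. Each of the $2N$ diagonal entries of $\Psi_s$ is a product of a Poisson$(\mu/N)$ number of independent factors $1\pm b/s$. By strict concavity,
$$\varphi=\max_{s\in\mathcal S}\tfrac12\big(\sqrt{1+b/s}+\sqrt{1-b/s}\big)<1 .$$
Thus $\mathbb E\|\Psi_s\|^{1/2}\le2Ne^{-\mu(1-\varphi)/N}<1$ for large $\mu$.

In both cases we can now fix $\gamma\le1/2$, $\lambda$, and $\ell$ so that the background satisfies (4) uniformly on $\mathcal S$.

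*Step 3: Adding the signal.* For a small number $\pi>0$, draw each sample as follows.

- With probability $1-2\pi$, draw it from the background.
- With probability $\pi$, draw it uniformly from $\mathcal B$, with $\tau=1$.
- With probability $\pi$, take $\sqrt{N\sigma_i/\pi}\,(p_i,q_i)$, with $i$ uniform on $\{1,\dots,N\}$.

This stream is bounded and regular, and its cross-correlation matrix is $C$. The block product has norm at most $\prod_{j\le\ell}(1+\|E_j\|/b)$. Hence blocks containing a sample from outside the background contribute $O(\pi^{1-\gamma})$ to the left side of (4). So (4) holds on $\mathcal S$ for small $\pi$. ∎

## APPENDIX D: PROOFS OF LEMMA 4.1 AND COROLLARY 4.2

*Step 1: After the burst.* Consider the scaled state
$$\zeta'=\big([L',p],\ [R',q],\ [nL'\Sigma',0],\ [nR'\Sigma',0],\ \operatorname{diag}(n\Sigma',0)\big).$$
Run (3a) and (6) from $\zeta'$ with $B^{-2}=0$. Apply the input $\nu pq^T$ and then $m$ zero inputs. The first input gives $X,Y,S$ their values in (7), so every matrix to be inverted is invertible and $XS^{-1}e_r=p$ throughout. The final weights are $[L',\beta^{m+1}p]$ and $[R',\beta^{m+1}q]$. Fix $m$ so that the final state lies in $\mathcal O$.

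By continuity, there are a neighborhood $\mathcal O'$ of $\zeta'$ and a nonempty open subset of $\mathcal B^{m+1}$ that lead into $\mathcal O$ for all large $B$. After shrinking them, the initial vector $Ue_r$ and all subsequent vectors $XS^{-1}e_r$ lie in $\mathcal K$. Then the final $Ue_r$ also lies in $\mathcal K$.

*Step 2: The burst.* By Lemma 2.1, after a fixed change of frame, the rest state $\xi^*=[L,R,\operatorname{diag}(n\Sigma',\nu)]$ is accessible. The pair
$$x^*=\sqrt\nu\,(p-p_r),\qquad y^*=\sqrt\nu\,(q_r-q)$$
lies in $\mathcal B$. Applied to $\xi^*$, it makes (3a) produce
$$X=[nL'\Sigma',\nu p],\qquad Y=[nR'\Sigma',\nu q],\qquad S=\operatorname{diag}(n\Sigma',0).$$

Now take a state near $\xi^*$ and an input pair $(x,y)$ near $(x^*,y^*)$ for which the new $S$ has positive determinant. Its smallest singular value is simple, with singular vectors near $e_r$. A change of frame near the identity therefore gives $S=\operatorname{diag}(S',\delta)$, where $S'$ is near $n\Sigma'$ and $\delta=\det S/\det S'>0$.

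Put $B=\eta\nu/\delta$. By (3b), the first $r-1$ columns of the new $U$ are near $L'$, and its last column divided by $B$ is near $p$. The corresponding statement holds for $V$. The last columns of the scaled $X,Y,S$ are $O(1/B)$. Hence the $B$-scaled state lies in $\mathcal O'$ if the neighborhoods of $\xi^*$ and $(x^*,y^*)$ are small enough.

*Step 3: Probability.* With all other variables fixed, $\det S$ is affine in $t=p_r^Tx$. At the reference point its slope is $\sqrt\nu\det(n\Sigma')$ and its root is $t=-\sqrt\nu$. Fix a small interval centered at this root. Shrink the neighborhoods of the other variables so that the root stays in the middle half of the interval and the slope stays within a factor of two.

For small $\epsilon$, the values of $t$ with $0<\det S\le\epsilon$ then have measure at least $c\epsilon$. By regularity and Fubini's theorem, the event of Step 2 with $0<\det S\le\epsilon$ has conditional probability at least $c\epsilon$. On it, $B\ge c'/\epsilon$ for a constant $c'>0$.

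Take $\epsilon=c'/B_1$. By Fact 2.2, the required neighborhood of $\xi^*$ is reached at a fixed time $k_1$ with probability bounded below. The inputs of Step 1 also have probability bounded below. All these bounds are uniform when $\alpha^{-k_0}\le4$, where $k_0=k_1+m+2$. This proves Lemma 4.1.

For arbitrary $\alpha$, Fact 2.2 allows the burst to be placed at any time $k>k_1$, with constants depending on $k$ and $\alpha$. At the burst, $\|U_k\|\ge B/2$. Thus $\Pr\{\|U_k\|>t\}\ge c_{k,\alpha}/t$ for large $t$, which proves Corollary 4.2. ∎

## APPENDIX E: PROOF OF LEMMA 4.2

Partition the scaled variables as
$$U=[U',u],\quad V=[V',v],\quad X=[X',\chi],\quad Y=[Y',\psi],\quad S=\begin{bmatrix}S'&s_{12}\\s_{21}^T&s_{22}\end{bmatrix}.$$
We call $(\chi,\psi,s_{12},s_{21},s_{22})$ the *border*. At $\zeta_n$ it equals $(\nu p,\nu q,0,0,\nu)$. We show that the primed blocks evolve stably while the border barely moves. For $r=1$, all statements about primed blocks are void.

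*Step 1: A Lyapunov function for the primed blocks.* In this step only, let $\theta=(X,Y,S)$ have $r-1$ columns. Write $U=U(\theta)=XS^{-1}$, $V=V(\theta)=YS^{-T}$, and $Q=U^TCV$. Consider the ODE
$$\dot\theta=F(\theta):=(CV,\ C^TU,\ Q)-\theta .$$
Differentiation gives
$$\dot US=(I-UU^T)CV,\qquad \dot VS^T=(I-VV^T)C^TU,\qquad \dot S=Q-S .$$
Since $X^TCV=S^TQ$ and $Y^TC^TU=SQ^T$, the quantity
$$\Delta=\|X^TX-S^TS\|_F+\|Y^TY-SS^T\|_F$$
satisfies $\dot\Delta=-2\Delta$. For $H=\langle S,Q\rangle-\frac12\|S\|_F^2$ we obtain
$$\dot H=\|Q-S\|_F^2+\langle CV,(I-UU^T)CV\rangle+\langle C^TU,(I-VV^T)C^TU\rangle .$$

Let $\mathcal N$ be the compact set on which $\|U\|,\|V\|\le2$ and the singular values of $S$ lie in $[\sigma_r/2,2\sigma_1]$. On $\mathcal N$ we have $\|U\|^2,\|V\|^2\le1+K\Delta$. Also, the $i$th singular value of $Q$ is at most $\|U\|\|V\|\sigma_i$. With $H^*=\frac12\sum_{i<r}\sigma_i^2$, there is therefore a constant $K_0$ such that, on $\mathcal N$,
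$$\dot H\ge-K_0\Delta,\qquad \tfrac12\|Q\|_F^2\le H^*+K_0\Delta .$$
Consequently $\Phi=H^*-H+(K_0+1)\Delta$ is Lipschitz on $\mathcal N$, is nonincreasing along the flow there, and satisfies
$$\Phi\ge\tfrac12\|Q-S\|_F^2+\Delta .$$

If $\Phi=0$, then $U,V$ are orthonormal, $S=Q$, and $\frac12\|Q\|_F^2=H^*$. So $S$ has the singular values $\sigma_1,\dots,\sigma_{r-1}$, and the point is interior to $\mathcal N$. Hence, for some $\phi_0>0$, the compact set $\mathcal N_0=\{\theta\in\mathcal N:\Phi\le\phi_0\}$ lies in the interior of $\mathcal N$. Note that $\Phi$ vanishes at $\theta^*=(L'\Sigma',R'\Sigma',\Sigma')$.

*Step 2: Constants and good events.* Choose $\epsilon<\min(1,\nu/2)$ so small that
$$\|a-\nu p\|\le3\epsilon,\ \ |b-\nu|\le2\epsilon\quad\Longrightarrow\quad a/b\in\mathcal K,\ \ \|a/b\|\le2 .\tag{E.1}$$
Put $K_1=48\,\mathbb E\|x\|\|y\|/\eta$ and $\kappa=\min\{1,\epsilon/(6K_1)\}$. By Markov's inequality, with probability at least $3/4$,
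$$\sum_{j=1}^J\|E_j\|(\kappa\beta^{j-1}+2B^{-2})\le K_1\kappa .\tag{E.2}$$

Define
$$t_j=n+\omega_1+\dots+\omega_j,\qquad \gamma_j=\frac{\omega_j}{t_j}\le\frac4{n+j},\qquad \theta_j=\frac{(X_j',Y_j',S_j')}{t_j}.$$
For an $M\times N$ matrix $G$, let $f_j(G)=(GV'_{j-1},\ G^TU'_{j-1},\ U_{j-1}'^TGV'_{j-1})$. Then (3a) reads
$$\theta_j=\theta_{j-1}+\gamma_j\big(f_j(x_jy_j^T)-\theta_{j-1}\big).$$

Set $\xi_j=f_j(x_jy_j^T-C)$ if the recursion is defined at time $j-1$ and $\|U'_{j-1}\|,\|V'_{j-1}\|\le3$. Otherwise set $\xi_j=0$. These are martingale differences with bounded second moments. For $\rho_j=\sum_{i=j+1}^J\gamma_i\xi_i$, Doob's inequality gives
$$\Pr\Big\{\max_{j\ge j_0}\|\rho_j\|>a\Big\}\le\frac{K}{a^2(n+j_0)} .$$
Apply this with $n+j_0=2^in$ and $a=(2^{i+1}n)^{-1/3}$, and sum over $i\ge0$. With probability at least $1-Kn^{-1/3}$,
$$\|\rho_j\|\le(n+j)^{-1/3}\qquad(0\le j\le J).\tag{E.3}$$
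For large $n$, both (E.2) and (E.3) hold with probability at least $1/2$. The rest of the proof is deterministic on this event.

*Step 3: Induction.* Put $\bar\theta_j=\theta_j+\rho_j$. We choose a constant $K_2$ below, then $n$, and finally $\mathcal O$. Constants $K$ do not depend on $K_2$, $n$, $B$, or $J$. We claim that, for $0\le j\le J$:

1. $\bar\theta_j\in\mathcal N_0$;
2. each border entry is within $\epsilon$ of its value at $\zeta_n$;
3. $\|u_j\|,\|v_j\|\le\kappa\beta^j+2B^{-2}$;
4. $\|U_j'-U(\theta_j)\|,\ \|V_j'-V(\theta_j)\|\le K_2(n+j)^{-1/3}$.

For large $n$, claims 1 and 4 imply $\theta_j\in\mathcal N$ and $\|U_j'\|,\|V_j'\|\le3$.

Choose $\mathcal O$ so that $\|\theta_0-\theta^*\|\le n^{-1/3}$, the border entries are within $\epsilon/2$, and claims 3 and 4 hold at $j=0$. Then $\Phi(\bar\theta_0)\le Kn^{-1/3}$, so claim 1 holds as well. Assume now that all claims hold before time $j$.

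*Claim 1.* The noise cancels in $\bar\theta_j$, leaving
$$\bar\theta_j=\bar\theta_{j-1}+\gamma_j\big(f_j(C)-\theta_{j-1}\big).\tag{E.4}$$
By claim 4 and (E.3), this point is within $K(1+K_2)(n+j)^{-4/3}$ of the solution of the ODE started at $\bar\theta_{j-1}$ and run for time $\gamma_j$. Both the point and this solution stay within $K/n$ of $\mathcal N_0$, hence inside $\mathcal N$. Since $\Phi$ is Lipschitz and nonincreasing along the flow, summation gives
$$\Phi(\bar\theta_j)\le K(1+K_2)n^{-1/3}\le\phi_0$$
for large $n$.

*Claim 2.* At step $i$ the border increments are $E_iv$, $E_i^Tu$, $U'^TE_iv$, $V'^TE_i^Tu$, and $u^TE_iv$, with the weights taken at time $i-1$. Each has norm at most $3\|E_i\|(\kappa\beta^{i-1}+2B^{-2})$. By (E.2), each entry moves by at most $3K_1\kappa\le\epsilon/2$ in total.

*Invertibility and claim 3.* Claim 1 gives $\|S_j'^{-1}\|\le K/(n+j)\le1$. The Schur complement $s_{22}-s_{21}^TS_j'^{-1}s_{12}$ is thus within $2\epsilon$ of $\nu$, and $S_j$ is invertible. Block elimination gives $X_jS_j^{-1}=[G_j,w_j]$, where
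$$w_j=\frac{\chi-U(\theta_j)s_{12}}{s_{22}-s_{21}^TS_j'^{-1}s_{12}},\qquad G_j=U(\theta_j)-w_js_{21}^TS_j'^{-1}.$$
By (E.1), $w_j\in\mathcal K$ and $\|w_j\|\le2$. By (6), $u_j=\beta u_{j-1}+\eta B^{-2}w_j$, which gives the bound on $u_j$. The bound on $v_j$ is symmetric.

*Claim 4.* We have $\|G_j-U(\theta_j)\|\le K/(n+j)$. By (E.3) and (E.4), $\|\theta_j-\theta_{j-1}\|\le K(n+j)^{-1/3}$. Since $U_j'=\beta U'_{j-1}+\eta G_j$,
$$\|U_j'-U(\theta_j)\|\le\beta K_2(n+j-1)^{-1/3}+K_3(n+j)^{-1/3},$$
where $K_3$ is independent of $K_2$ and $n$. The same bound holds for $V_j'$. Take $K_2=2K_3/\eta$, and take $n$ so large that $\beta(1-1/n)^{-1/3}\le1-\eta/2$. Claim 4 follows.

This closes the induction. Along the way we showed that $S_j$ is invertible and $X_jS_j^{-1}e_r=w_j\in\mathcal K$ for $1\le j\le J$. ∎
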